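# Zen-Score at Finite Width: Exact Rescaling, Sharp Error and a Depth Bias

Claude

*Autonomous unpublished manuscript*

## Abstract

The Zen-Score ranks architectures by running a random network with Batch Normalization (BN) and multiplying the BN statistics back in. It is meant to estimate the Φ-score, the log expected gradient norm of the network without BN. The existing justification compares only output norms, omits mean subtraction, and states a relative error $O(L/\sqrt{BHW})$ for depth $L$, batch size $B$ and resolution $H\times W$. We show that the rescaling is exact in expectation, at every size. For one draw of the weights, its logarithmic error has the sharp order $\beta+\sqrt\beta$, where $\beta$ is the sum of reciprocal widths, and no batch size removes this error. We then compare the scores themselves. For a fixed perturbation size they differ by $O(1+\beta)$, up to depths exponential in the width. These results extend to standard BN when variances are replaced by second moments. Without this replacement, the score of a wide network has a bias linear in the depth, which we compute explicitly.

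## 1 Introduction

Zero-shot Neural Architecture Search (NAS) ranks candidate networks without training them. Zen-NAS, by Lin et al. [1], measures the expressivity of a candidate by its Φ-score. Since this quantity overflows numerically in deep networks, Zen-NAS inserts BN layers [2], computes a finite difference, and compensates with the product of the BN standard deviations $\bar\sigma_t$. The result is the Zen-Score.

The compensation rests on Theorem 1 of [1]. Let $x_L$ and $\bar x_L$ be the outputs with and without BN. For $K_0=O(\sqrt{\log(1/\delta)})$ and $BHW\gtrsim L^2K_0^2$, that theorem states that with probability $1-\delta$,

$$(1-L\epsilon)^2\le \frac{(\prod_{t}\bar\sigma_t^2)\,\mathbb E_\theta\|x_L\|^2}{\mathbb E_\theta\|\bar x_L\|^2}\le(1+L\epsilon)^2,\qquad \epsilon=O\Big(\frac{K_0}{\sqrt{BHW}}\Big).\tag{1}$$

Three questions remain. First, $\bar\sigma_t$ depends on the weights $\theta$, so it matters whether the product is inside or outside the expectation. The proof in [1] uses both forms. Second, (1) concerns norms while the scores concern derivatives, and an approximate equality cannot in general be differentiated. Third, the proof treats BN without mean subtraction.

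We address all three. Our contributions are the following.

- With the product inside the expectation, the ratio in (1) equals one, with no condition on batch, resolution, width or depth. With the product outside, we find the sharp order of the error. It is set by the widths, and (1) is false in this reading (Theorem 1).
- For the BN layer analyzed in [1], we prove that the Zen-Score is within $O(1+\log(1/\alpha)+\beta)$ of the Φ-score, where $\alpha$ is the perturbation size. Logarithmic width suffices, and the batch need not grow with depth. A one-line correction gives the same guarantee for standard BN (Theorem 2).
- For wide networks with standard BN, we determine the difference between the scores up to a vanishing error. Past a critical depth, the uncorrected score loses $\frac12\log\frac{\pi}{\pi-1}\approx0.19$ per layer (Theorem 3).

## 2 Related Work

Zero-shot proxies and their theory are surveyed in [5, 6]. Later methods avoid the rescaling question. MAE-DET [3] divides each layer by a single scalar, which is exact by homogeneity, and DeepMAD [4] uses a closed-form entropy. We know of no later strengthening of (1), and no earlier proof relating the two scores.

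For ReLU networks without BN, the sign symmetry behind the factor $1/2$ per layer is used by He et al. [7]. Hanin and Rolnick [8] observed that normalized squared activation norms form a martingale governed by the sum of reciprocal widths. Hanin and Nica [9] obtained log-normal limits for gradients. We use these ideas, and Lemma 1 is a convolutional version of their moment bounds. The new point in Theorem 1 is that such a martingale survives BN, although every channel is divided by a different random number.

Yang et al. [10] analyze BN at infinite width and find the gradient growth rate $\pi/(\pi-1)$ for large batches. The effect of mean subtraction is also studied by Luther and Seung [11] and by De and Smith [12], who record the variance factor $1-1/\pi$. Our correlation map is the centered arc-cosine kernel [13], whose iteration is considered by Das et al. [14]. These constants and this map are therefore known. Theorem 3 adds a finite-width, finite-batch error bound at growing depth, and the resulting formula for the Zen-Score.

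At finite width, Daneshmand et al. [15, 16] study the Markov chain of Gram matrices and prove rank and orthogonality bounds for linear BN networks. Joudaki et al. [17] treat nonlinear activations under an ergodicity assumption. We adopt the Gram matrix viewpoint and need no such assumption. Theorem 2 also uses the subadditivity of Gaussian rotation sensitivity, due to Kindler, Kirshner and O'Donnell [18].

## 3 Expressivity of Vanilla Networks at Finite Width

This section fixes the model and evaluates the Φ-score.

### 3.1 Notations

Layer $t\in\{1,\dots,L\}$ has $m_t$ output channels and a $k_t\times k_t$ kernel $\theta_t$. All weights are independent $\mathcal N(0,1)$. The input $x_0$ has $m_0$ channels. Each channel $x^{(i)}$ of a mini-batch is a vector in $\mathbb R^N$, where $N=BHW$. The norm $\|\cdot\|$ is Euclidean over all entries. Put

$$m=\min_{1\le t\le L}m_t,\qquad \beta=\sum_{t=1}^L\frac1{m_t},\qquad \Gamma=\prod_{t=1}^L\frac{k_t^2m_t}{2},\qquad \Lambda=\tfrac12\log(m_0N\Gamma).$$

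The matrix $P=I-\mathbf 1\mathbf 1^\top/N$ subtracts the mean, and acts on feature maps channel by channel. The letters $c,C$ denote positive absolute constants that may change between occurrences. Subscripts $\alpha$ and $\tau$ indicate dependence on those parameters.

### 3.2 Vanilla Network and BN Layers

The proof in [1] keeps the resolution fixed and uses a full kernel window at every pixel. We make this precise by taking stride one and circular padding. The network without BN is $\bar x_0=x_0$, $\bar x_t=[\theta_t*\bar x_{t-1}]_+$. The network with BN is $f(x_0)=x_L$, where

$$g_t=\theta_t*x_{t-1},\qquad \sigma_{t,i}^2=\frac{\|\Pi g_t^{(i)}\|^2}{N},\qquad x_t^{(i)}=\frac{[\Pi g_t^{(i)}]_+}{\sigma_{t,i}},$$

with $0/0=0$. The choice $\Pi=I$ is *uncentered BN*, analyzed in [1]. The choice $\Pi=P$ is *standard BN*. Each forward pass uses its own batch statistics. Define

$$\bar\sigma_t^2=\frac1{m_t}\sum_i\sigma_{t,i}^2,\qquad s_t^2=\frac{\|g_t\|^2}{m_tN}.$$

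For uncentered BN, $s_t=\bar\sigma_t$. For standard BN, $s_t^2$ is the channel average of the batch variance plus the squared batch mean.

### 3.3 Φ-Score in Closed Form

The Φ-score is $\Phi=\log\mathbb E_{x_0,\theta}\|\nabla_{x_0}\bar x_L\|_F$, with $x_0$ standard Gaussian.

**Lemma 1.** *For every architecture, $\Lambda-\frac52\beta\le\Phi\le\Lambda$.*

The proof is in Appendix A. We take the Jacobian of the whole mini-batch. Using a single image only shifts $\Lambda$ by $\frac12\log B$.

## 4 Zen-Score versus Φ-Score

We first settle the ratio in (1), then pass to the scores, and finally quantify the effect of mean subtraction. The proofs are in Appendices B, C and D.

### 4.1 BN-rescaling and Its Error

Let

$$R=\frac{(\prod_{t}s_t^2)\,\mathbb E_\theta\|x_L\|^2}{\mathbb E_\theta\|\bar x_L\|^2},\qquad \tilde\beta=\sum_{t=2}^L\frac1{k_t^2m_t}.$$

For uncentered BN, $R$ is exactly the ratio in (1).

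**Theorem 1.** *Take either BN layer, any $B,H,W$, and any fixed input with $\Pi x_0\neq0$.*

*(a) $\mathbb E_\theta\big[(\prod_t s_t^2)\|x_L\|^2\big]=\mathbb E_\theta\|\bar x_L\|^2$.*

*(b) If $0<\delta<1$ and $m\ge C\log(2L/\delta)$, then with probability at least $1-\delta$,*

$$|\log R|\le C\big(\beta+\sqrt{\beta\log(2/\delta)}\big).$$

*(c) For all widths, $e^{-2\beta}\le\mathbb E\sqrt R\le e^{-c\tilde\beta}$. If $\tilde\beta\ge\tau\beta$ for some $\tau>0$, then*

$$\mathbb P\big(|\log R|\ge c_\tau(\beta+\sqrt\beta)\big)\ge c_\tau.$$

The last condition holds, for example, when $L\ge2$, the widths are comparable and the kernel sizes are bounded. For equal widths and bounded kernels, $R\to1$ in probability if and only if $L/m\to0$, whatever the batch size.

Part (c) also shows that (1) cannot hold as printed for all $\delta$. For a fixed architecture with $L\ge2$, it would give $R\to1$ in probability as $N\to\infty$, and hence $\liminf\mathbb E\sqrt R\ge1$. This contradiction includes $1\times1$ kernels, so it does not depend on the padding convention.

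### 4.2 From Output Norms to Scores

Let $x_0,z$ be independent standard Gaussian mini-batches and let $0<\alpha\le1$. For fixed weights, put $\Delta=\mathbb E_{x_0,z}\|f(x_0)-f(x_0+\alpha z)\|$. With the statistics taken from one sampled mini-batch, define

$$\mathrm{Zen}=\log\Delta+\sum_t\log\bar\sigma_t,\qquad \mathrm{Zen}^\circ=\log\Delta+\sum_t\log s_t.$$

The first is the score of [1, Algorithm 1], which uses $\alpha=0.01$. The second is our corrected score, and it needs only quantities that BN already computes. The two coincide for uncentered BN.

**Theorem 2.** *Take either BN layer. Suppose $m_0\ge2$, $N\ge C\log(2/\delta)$ and $m\ge C\log(2L/\delta)$. With probability at least $1-\delta$,*

$$\log\alpha-\mathcal E\le \mathrm{Zen}^\circ-\Phi\le\mathcal E,\qquad \mathcal E=C\big(1+\beta+\sqrt{\beta\log(2/\delta)}\big).$$

For equal widths and kernels, Φ grows like $\frac L2\log(k^2m/2)$, while the error is $O(1+L/m)$ at fixed $\alpha$ and $\delta$. Two architectures whose Φ-scores differ by more than $\log(1/\alpha)$ plus their two values of $\mathcal E$ are thus ranked correctly with probability $1-2\delta$.

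The main difficulty is to bound $\Delta$ from below uniformly in depth. We do this by showing that the features stay away from rank one for exponentially many layers.

### 4.3 Mean Subtraction and Depth Bias

Put $\gamma=1-1/\pi$ and

$$\kappa(r)=\frac{\sqrt{1-r^2}+(\pi-\arccos r)r}{\pi},\qquad \psi(r)=\frac{\kappa(r)-1/\pi}{\gamma}.$$

Define $r_0=(1+\alpha^2)^{-1/2}$ and $r_t=\psi(r_{t-1})$.

**Theorem 3.** *Take standard BN. Let $n=\min(m_0,m)$ and $\ell=\log(2N\sum_{t=0}^Lm_t/\delta)$. Suppose $n\ge C_\alpha L^3\ell^2$ and $N\ge C_\alpha L^2\ell$, and set $\varepsilon=\sqrt{L\ell/n}+L/N$. With probability at least $1-\delta$,*

$$\frac{(\prod_{t}\bar\sigma_t^2)\,\mathbb E_\theta\|x_L\|^2}{\mathbb E_\theta\|\bar x_L\|^2}=\gamma^{L-1}(1+O(\varepsilon)),\tag{2}$$

$$\mathrm{Zen}-\Phi=\tfrac12\log\big(2\gamma^L(1-r_L)\big)+O_\alpha(\varepsilon),\tag{3}$$

$$\mathrm{Zen}^\circ-\Phi=\tfrac12\log\big(2\gamma(1-r_L)\big)+O_\alpha(\varepsilon).\tag{4}$$

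*Moreover, $1-r_L$ is within absolute constant factors of $\min(\alpha^2\gamma^{-L},1)$.*

The main term of (3) is therefore

$$\min\Big\{\log\alpha,\ -\frac L2\log\frac{\pi}{\pi-1}\Big\}+O(1).$$

At small depth, the growth of the finite difference cancels the loss in (2). The finite difference saturates near depth $2\log(1/\alpha)/\log(1/\gamma)$, which is about 24 for $\alpha=0.01$. After that, the loss passes into the score.

By (4), the correction removes this bias. The cases $L=1$ and $L\to\infty$ of (4) also show that, for standard BN, both ends of the interval $[\log\alpha,0]$ in Theorem 2 are attained up to an additive constant.

## 5 Comparison and Scope

The table suppresses logarithmic factors and treats $\alpha$ as fixed.

| Quantity | Lin et al. [1] | This paper |
|---|---|---|
| Norm ratio, in expectation | error $L/\sqrt N$ for $N\gtrsim L^2$ | exact for all sizes |
| Norm ratio, one draw | same bound stated | log-error $\beta+\sqrt\beta$, sharp |
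| Zen-Score versus Φ-score | no bound | $O(1+\beta)$ for $N\gtrsim1$ |
| Standard BN | not analyzed | same results after correction; explicit bias without it |

Our results do not cover zero padding, strides or grouped convolutions. Theorem 3 needs many input channels, so it does not apply directly to three-channel inputs. Theorems 1 and 2 do apply to them. We have not optimized constants, and we make no claim about trained accuracy.

## 6 Conclusion

Rescaling by second moments undoes BN exactly in expectation, and the error of a single draw is controlled by the sum of reciprocal widths. The resulting score approximates the Φ-score up to depths exponential in the width. With standard BN, rescaling by variances instead introduces an explicit penalty on depth in wide networks.

## References

[1] M. Lin, P. Wang, Z. Sun, H. Chen, X. Sun, Q. Qian, H. Li, R. Jin. Zen-NAS: A zero-shot NAS for high-performance image recognition. ICCV, 2021.

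[2] S. Ioffe, C. Szegedy. Batch normalization: Accelerating deep network training by reducing internal covariate shift. ICML, 2015.

[3] Z. Sun et al. MAE-DET: Revisiting maximum entropy principle in zero-shot NAS for efficient object detection. ICML, 2022.

[4] X. Shen et al. DeepMAD: Mathematical architecture design for deep convolutional neural network. CVPR, 2023.

[5] G. Li et al. Zero-shot neural architecture search: Challenges, solutions, and opportunities. arXiv:2307.01998.

[6] A. Krishnakumar et al. NAS-Bench-Suite-Zero: Accelerating research on zero cost proxies. arXiv:2210.03230.

[7] K. He, X. Zhang, S. Ren, J. Sun. Delving deep into rectifiers. ICCV, 2015.

[8] B. Hanin, D. Rolnick. How to start training: The effect of initialization and architecture. NeurIPS, 2018.

[9] B. Hanin, M. Nica. Products of many large random matrices and gradients in deep neural networks. Comm. Math. Phys., 2020.

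[10] G. Yang, J. Pennington, V. Rao, J. Sohl-Dickstein, S. Schoenholz. A mean field theory of batch normalization. ICLR, 2019.

[11] K. Luther, H. S. Seung. Sample variance decay in randomly initialized ReLU networks. arXiv:1902.04942.

[12] S. De, S. Smith. Batch normalization biases residual blocks towards the identity function in deep networks. NeurIPS, 2020.

[13] Y. Cho, L. Saul. Kernel methods for deep learning. NeurIPS, 2009.

[14] A. Das, S. Gollapudi, R. Kumar, R. Panigrahy. On the learnability of deep random networks. arXiv:1904.03866.

[15] H. Daneshmand, J. Kohler, F. Bach, T. Hofmann, A. Lucchi. Batch normalization provably avoids rank collapse for randomly initialised deep networks. NeurIPS, 2020.

[16] H. Daneshmand, A. Joudaki, F. Bach. Batch normalization orthogonalizes representations in deep random networks. NeurIPS, 2021.

[17] A. Joudaki, H. Daneshmand, F. Bach. On bridging the gap between mean field and finite width in deep random neural networks with batch normalization. arXiv:2205.13076.

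[18] G. Kindler, N. Kirshner, R. O'Donnell. Gaussian noise sensitivity and Fourier tails. Israel J. Math., 2018.

[19] B. Laurent, P. Massart. Adaptive estimation of a quadratic functional by model selection. Ann. Statist., 2000.

[20] R. Vershynin. High-Dimensional Probability. Cambridge University Press, 2018.

## Appendix A. Useful Inequalities and Lemmas

Let $\mathcal F_t$ be generated by the inputs and $\theta_1,\dots,\theta_t$. Let $T_d$ be the cyclic shift by a kernel offset $d$, and put

$$\mathcal A_t(X)=k_t^{-2}\sum_dT_dXT_d^\top.$$

This map preserves the trace and fixes $I$. It increases neither the operator norm $\|\cdot\|_{op}$ nor the largest absolute entry $\|\cdot\|_{\max}$. The shifts commute with $P$.

When $x_t\ne0$, let $G_t=\sum_i x_t^{(i)}x_t^{(i)\top}/\|x_t\|^2$. Given $\mathcal F_{t-1}$, the vectors $g_t^{(i)}$ are independent centered Gaussians with covariance $k_t^2\|x_{t-1}\|^2K_t$. Here $K_t=\mathcal A_t(G_{t-1})$ has trace one.

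We use two standard facts.

**Quadratic forms.** Let $Q=\sum_j\lambda_jZ_j^2$, with independent standard Gaussians $Z_j$, $\lambda_j\ge0$ and $\sum\lambda_j=1$. Put $w=\sum\lambda_j^2\le1$. Then $\operatorname{Var}Q=2w$, and $\mathbb Ee^{u(Q-1)}\le e^{2u^2}$ for $|u|\le1/4$. Hypercontractivity gives $\|Q-1\|_4\le3\|Q-1\|_2$, where $\|\cdot\|_j$ is the $L^j$ norm. By [19, Lemma 1], $\mathbb P(Q\le1-2\sqrt{wu})\le e^{-u}$.

**Bernstein's inequality.** Suppose each of at most $L$ martingale differences is conditionally an average of at least $n$ independent centered variables with sub-exponential norm $O(1)$. For $0<u\le n$, their sum is $O(\sqrt{Lu/n})$ with probability at least $1-2e^{-u}$. This follows by multiplying the conditional moment generating function bounds of [20, Section 2.7].

**Lemma 2.** *Let $X_t\ge0$ be adapted, with $\mathbb E[e^{u(X_t-1)}\mid\mathcal F_{t-1}]\le e^{2u^2/m_t}$ for $|u|\le m_t/4$. If $m\ge C\log(2L/\delta)$, then with probability at least $1-\delta$,*

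$$\Big|\sum_{t=1}^L\log X_t\Big|\le C\big(\beta+\sqrt{\beta\log(2/\delta)}\big).$$

*Proof.* Put $b=\log(8/\delta)$, so that $b\le m/16$. Chernoff's bound with $u=\sqrt{b/\beta}\le m/4$ gives $|\sum(X_t-1)|\le3\sqrt{\beta b}$, except with probability $2e^{-b}$.

Let $W_t=\min\{(X_t-1)^2,|X_t-1|\}$. Chernoff's bound also gives $\mathbb P(W_t\ge w\mid\mathcal F_{t-1})\le2e^{-m_tw/8}$. Integrating, $\mathbb E[e^{uW_t}\mid\mathcal F_{t-1}]\le1+32u/m_t$ for $u=m/16$. Hence $\sum W_t\le32\beta+16b/m$, except with probability $e^{-b}$. Note that $b/m\le\sqrt{\beta b}$.

Finally, all $X_t\ge1/2$ except with probability $2Le^{-m/32}$. On that event, $|\log X_t-(X_t-1)|\le W_t$. ∎

*Proof of Lemma 1.* Almost surely, $\bar x_t$ is linear near $x_0$, and each of its coordinates that vanishes at $x_0$ vanishes near $x_0$. This follows by induction. If a patch is zero, its pre-activation vanishes locally. Otherwise the pre-activation is almost surely nonzero.

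Let $J_t=\nabla_{x_0}\bar x_t$ and condition on $\mathcal F_{t-1}$. Let $Q_i$ and $Z_i$ be the squared Jacobian norms of channel $i$ before and after the ReLU. Then $Q_i$ is a nonnegative Gaussian quadratic form with mean $k_t^2\|J_{t-1}\|_F^2$. By the previous paragraph, $Z_i(\theta_t)+Z_i(-\theta_t)=Q_i$ almost surely. Thus

$$\mathbb EZ_i=\tfrac12\mathbb EQ_i,\qquad \mathbb EZ_i^2\le\tfrac12\mathbb EQ_i^2\le6(\mathbb EZ_i)^2.$$

The channels are conditionally independent, and $\|J_0\|_F^2=m_0N$. So $X=e^{-2\Lambda}\|J_L\|_F^2$ has $\mathbb EX=1$ and $\mathbb EX^2\le\prod(1+5/m_t)\le e^{5\beta}$. For any $X\geq0$ of mean one, the Hölder and Jensen inequalities give

$$(\mathbb EX^2)^{-1/2}\le\mathbb E\sqrt X\le1.\tag{5}$$

The lemma follows. ∎

## Appendix B. Proof of Theorem 1

### B.1 The Martingale

For $t\ge1$, $x_t\ne0$ implies $\Pi x_t\ne0$. Indeed, the positive part of a nonzero mean-zero vector is not constant. So on $\{x_{t-1}\ne0\}$ we may almost surely define

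$$u_i=\frac{\Pi g_t^{(i)}}{\|\Pi g_t^{(i)}\|},\qquad S_t=\frac{\|g_t\|^2}{m_tk_t^2\|x_{t-1}\|^2},\qquad A_t=\frac2{m_t}\sum_i\|[u_i]_+\|^2=\frac{2\|x_t\|^2}{m_tN}.$$

On $\{x_{t-1}=0\}$ put $S_t=A_t=1$. Let $Y_t=S_tA_t$ for $t<L$, let $Y_L=S_L$, and let $M=\prod_tY_t$. Since $s_t^2=S_tk_t^2\|x_{t-1}\|^2/N$,

$$\frac{m_LN}{2}\prod_ts_t^2=\|x_0\|^2\,\Gamma M.\tag{6}$$

If $x_t=0$ for some $t<L$, both sides vanish.

Condition on $\mathcal F_{t-1}$, with $x_{t-1}\ne0$. Then $S_t$ has mean one and variance $2\|K_t\|_F^2/m_t\le2/m_t$. Condition further on each $g_t^{(i)}$ up to sign. This fixes $S_t$, and the signs remain independent and uniform. Since $\|[u_i]_+\|^2+\|[-u_i]_+\|^2=1$, the variable $A_t$ now has mean one and variance at most $1/m_t$. Therefore

$$\mathbb E[A_t\mid\mathcal F_{t-1},S_t]=1,\qquad \mathbb EM=\mathbb E[MA_L]=1,\qquad \mathbb EM^2\le e^{3\beta}.\tag{7}$$

### B.2 Proof of (a) and (b)

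By sign symmetry, $\mathbb E[\|\bar x_t\|^2\mid\mathcal F_{t-1}]=\frac12k_t^2m_t\|\bar x_{t-1}\|^2$. So $\mathbb E\|\bar x_L\|^2=\|x_0\|^2\Gamma$. By (6), $(\prod s_t^2)\|x_L\|^2=\|x_0\|^2\Gamma MA_L$, and (7) proves (a).

Let $p_*=\mathbb P(x_{L-1}\ne0)$. Given a nonzero input to a layer, its channels vanish independently, each with probability at most $1/2$. Also $\mathbb E\|x_L\|^2=p_*m_LN/2$. Hence

$$R=p_*M,\qquad 1\ge p_*\ge\prod_t(1-2^{-m_t})\ge e^{-\beta}.\tag{8}$$

The sequence $S_t$ satisfies the hypothesis of Lemma 2 by the quadratic form bound. The sequence $A_1,\dots,A_{L-1},1$ satisfies it by Hoeffding's lemma. Thus, with probability at least $1-\delta$,

$$|\log M|\le C\big(\beta+\sqrt{\beta\log(2/\delta)}\big).\tag{9}$$

Together with (8), this proves (b).

### B.3 Proof of (c)

The lower bound on $\mathbb E\sqrt R$ follows from (5), (7) and (8). For the upper bound, we show that a ReLU creates a large eigenvalue at every batch size.

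**Lemma 3.** *Let $\xi_t$ indicate the event that $x_t\neq0$ and $\|G_t\|_{op}\ge1/20$. On $\{x_{t-1}\ne0\}$, we have $\mathbb E[\xi_t\mid\mathcal F_{t-1}]\ge1/20$.*

*Proof.* Condition on $\mathcal F_{t-1}$. Rescale $\Pi g_t^{(1)}$ to a Gaussian vector $y$ with $\mathbb E\|y\|^2=1$. Define the unit vector $e$ by $e_p=(\mathbb Ey_p^2)^{1/2}$. When $e_p>0$, Cauchy–Schwarz gives

$$\mathbb E\frac{[y_p]_+}{\|y\|}=\frac12\mathbb E\frac{|y_p|}{\|y\|}\ge\frac{(\mathbb E|y_p|)^2}{2\,\mathbb E[|y_p|\,\|y\|]}\ge\frac{e_p}{\pi}.$$

So $X=m_t^{-1}\sum_i\langle e,[u_i]_+\rangle^2$ lies in $[0,1]$ and has mean at least $\pi^{-2}>1/10$. Hence $\mathbb P(X\ge1/20)\ge1/20$. On this event, $e^\top G_te\ge X$. ∎

Frobenius inner products of positive semidefinite matrices are nonnegative, so $\|K_t\|_F^2\ge\|G_{t-1}\|_F^2/k_t^2$. Conditionally on $\mathcal F_{t-1}$, Hölder's inequality and hypercontractivity give

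$$\|S_t-1\|_2^2\le\|\sqrt{S_t}-1\|_2\,\|\sqrt{S_t}+1\|_4\,\|S_t-1\|_4\le C\|\sqrt{S_t}-1\|_2\,\|S_t-1\|_2.$$

Thus $1-\mathbb E\sqrt{S_t}=\frac12\|\sqrt{S_t}-1\|_2^2\ge c\operatorname{Var}S_t$. By (7) and Jensen's inequality, for $t\ge2$,

$$\mathbb E[\sqrt{Y_t}\mid\mathcal F_{t-1}]\le1-b_t\xi_{t-1},\qquad b_t=\frac{c}{k_t^2m_t}\le1.$$

On $\{x_{t-2}\ne0\}$, Cauchy–Schwarz and Lemma 3 now give

$$\mathbb E[\sqrt{Y_{t-1}Y_t}\mid\mathcal F_{t-2}]\le\mathbb E[(1-b_t\xi_{t-1})^2\mid\mathcal F_{t-2}]^{1/2}\le e^{-b_t/40}.$$

Off this event, $Y_1\cdots Y_{t-2}=0$. Choose the parity of $t$ that carries at least half of $\tilde\beta$, and group the factors of $M$ into the corresponding pairs $(t-1,t)$. An unpaired factor contributes at most one. Iterated conditioning yields $\mathbb E\sqrt R\le\mathbb E\sqrt M\le e^{-c\tilde\beta}$.

Now suppose $\tilde\beta\ge\tau\beta$. If $\beta\ge1$, Markov's inequality gives $\mathbb P(R\ge e^{-c\tau\beta})\le e^{-c\tau/2}$, which proves the claim.

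If $\beta<1$, then

$$\mathbb E(R-1)^2\ge\mathbb E(\sqrt R-1)^2\ge p_*\operatorname{Var}\sqrt M\ge e^{-1}(1-e^{-2c\tilde\beta})\ge c_\tau\beta.$$

Conditionally on $\mathcal F_{t-1}$, we have $\|Y_t-1\|_4\le2\|S_t-1\|_4+\|A_t-1\|_4\le C/\sqrt{m_t}$. Since $Y_t$ has mean one, this gives $\mathbb E[Y_t^4\mid\mathcal F_{t-1}]\le1+C/m_t$. By the Burkholder and Minkowski inequalities,

$$\|M-1\|_4^2\le C\sum_t\|Y_1\cdots Y_{t-1}(Y_t-1)\|_4^2\le C\beta.$$

So $\|R-1\|_4\le C\sqrt\beta$ by (8). The Paley–Zygmund inequality gives $\mathbb P(|R-1|\ge c_\tau\sqrt\beta)\ge c_\tau$. Finally, $|\log R|\ge\frac12\min(|R-1|,1)$. ∎

## Appendix C. Proof of Theorem 2

By (6),

$$\mathrm{Zen}^\circ=\Lambda+\frac12\log\frac{\|x_0\|^2}{m_0N}+\frac12\log M+\log\frac{\Delta}{\sqrt{m_LN/2}}.\tag{10}$$

The second term is $O(1)$ except with probability $2e^{-cN}$. Lemma 1 and (9) control the first and third terms. Outputs of $f$ are nonnegative and have squared norm at most $m_LN$, so $\Delta\le\sqrt{2m_LN}$. It remains to prove that, with probability at least $1-CLe^{-cm}$ over the weights,

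$$\Delta\ge c\,\alpha\sqrt{m_LN}.\tag{11}$$

### C.1 Two Lemmas

**Lemma 4.** *For all fixed weights, $\Delta\ge\frac\alpha4\,\mathbb E_{x_0}\|Pf(x_0)\|$.*

*Proof.* Let $x,x',z$ be independent standard Gaussian inputs, and put $D(\phi)=\mathbb E\|f(x)-f(x\cos\phi+z\sin\phi)\|$. Since $f$ is invariant under positive scaling, $\Delta=D(\phi)$ for $\phi=\arctan\alpha\in[\pi\alpha/4,\pi/4]$.

As in [18], rotating in $j$ equal steps gives $D(j\phi)\le jD(\phi)$. Take $j=\lceil\pi/(4\phi)\rceil$. Then $j\le2/\alpha$ and $\omega=j\phi\in[\pi/4,\pi/2]$. The input

$$(x+x')\cos\omega+z\sqrt{1-2\cos^2\omega}$$

is standard Gaussian and has correlation $\cos\omega$ with each of $x$ and $x'$. The triangle inequality gives $\mathbb E\|f(x)-f(x')\|\le2D(\omega)\le4\Delta/\alpha$.

The map $f$ commutes with cyclic shifts and with permutations of the images. So each channel of $\mathbb Ef(x')$ is constant. By Jensen's inequality,

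$$\mathbb E\|f(x)-f(x')\|\ge\mathbb E\|f(x)-\mathbb Ef(x')\|\ge\mathbb E\|Pf(x)\|.\qquad∎$$

**Lemma 5.** *Take uncentered BN, and suppose $x_{t-1}\ne0$ and $\|G_{t-1}\|_{op}\le0.9$. With conditional probability at least $1-Ce^{-cm_t}$, we have $A_t\ge0.99$ and $\|G_t\|_{op}\le0.9$.*

*Proof.* The eigenvalues $\lambda_j$ of $K_t$ are at most $0.9$ and sum to one. Write $u=u_1$. By symmetry, $\mathbb Euu^\top$ is diagonal in the eigenbasis of $K_t$, with entries $\pi_j=\mathbb E[\lambda_jZ_j^2/\sum_i\lambda_iZ_i^2]$.

Fix $j$ and put $\nu=1-\lambda_j$. The function $r\mapsto r/(\lambda_jZ_j^2+r)$ is concave. Jensen's inequality with weights $\lambda_i/\nu$, $i\ne j$, gives

$$1-\pi_j\ge\mathbb E\frac{\nu Z^2}{\lambda_jZ_j^2+\nu Z^2}=\frac{\sqrt\nu}{\sqrt{\lambda_j}+\sqrt\nu}\ge\frac14.$$

Here $Z$ is an independent standard Gaussian, and the expectation is evaluated in polar coordinates.

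Let $Q=2\mathbb E[u]_+[u]_+^\top$, which has trace one. For a unit vector $e$, put $E=I-ee^\top$. Since $u=[u]_+-[-u]_+$ and $u$ is symmetric,

$$\tfrac14\le\mathbb E\|Eu\|^2\le4\,\mathbb E\|E[u]_+\|^2=2(1-e^\top Qe).$$

Thus $\|Q\|_{op}\le7/8$.

The empirical matrix $\hat Q=\frac2{m_t}\sum_i[u_i]_+[u_i]_+^\top$ satisfies $\mathbb E\|\hat Q-Q\|_F\le2/\sqrt{m_t}$. Changing one $u_i$ changes this norm by at most $4/m_t$. By the McDiarmid and Hoeffding inequalities, $\|\hat Q-Q\|_F\le0.01$ and $A_t\ge0.99$ with the stated probability. Then $G_t=\hat Q/A_t$ has operator norm at most $0.885/0.99<0.9$. ∎

### C.2 Proof of Eq. (11)

We show that a set of inputs of probability at least $1/8$ has the following property. For each input in it,

$$\mathbb P_\theta\big(\|Px_L\|^2\ge m_LN/40\big)\ge1-CLe^{-cm}.\tag{12}$$

*Uncentered BN.* The norm and direction of $x_0$ are independent. Computing Gaussian fourth moments therefore gives

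$$\mathbb E\|G_0\|_F^2=\frac{m_0+N+1}{m_0N+2}\le0.7\qquad(m_0\ge2,\ N\ge4).$$

So $\|G_0\|_{op}\le0.9$ with probability at least $1-0.7/0.81>1/8$. For such an input, apply Lemma 5 at every layer. On the resulting event,

$$\|Px_L\|^2\ge(1-\|G_L\|_{op})\|x_L\|^2\ge0.1\cdot0.99\,m_LN/2,$$

which gives (12).

*Standard BN.* Almost every input has $Px_0\ne0$, and then almost surely no layer vanishes. In the last layer $Pu_i=u_i$, so $\|P[u_i]_+\|^2+\|P[-u_i]_+\|^2\ge1/2$. The variables $\|P[u_i]_+\|^2\in[0,1]$ are thus conditionally independent with mean at least $1/4$. Hoeffding's inequality gives (12).

In both cases, apply Fubini's theorem and Markov's inequality to (12). Outside a set of weights of probability $16CLe^{-cm}$, the inputs with $\|Px_L\|^2\ge m_LN/40$ have probability at least $1/16$. Lemma 4 now gives (11), and Theorem 2 follows. ∎

## Appendix D. Proof of Theorem 3

Matrix error terms in this appendix are entrywise. Call a positive semidefinite $N\times N$ matrix $V$ *$a$-regular* if

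$$V\mathbf 1=0,\qquad \operatorname{tr}V=N,\qquad \|V-I\|_{\max}\le a.$$

These conditions force $a\ge1/N$, and so $\|V\|_{op}\le1+Na\le2Na$. Put $\zeta=a^2+1/N$. Let $\mathcal L$ be the linear map that keeps the diagonal of a matrix and multiplies its other entries by $1/(2\gamma)<1$.

### D.1 One Layer

**Lemma 6.** *Let $a\le1/4$. Let $y,y'$ be jointly Gaussian centered vectors with $a$-regular covariances $V,V'$, and let $\rho_{pq}$ be the correlation of $y_p$ and $y'_q$. Put $\sigma^2=\|y\|^2/N$, $\hat\sigma=\max(\sigma,1/2)$ and $v=[y]_+/\hat\sigma$, and define the primed quantities likewise. Then*

$$\tfrac2\gamma\,\mathbb E[Pv(Pv)^\top]=\mathcal L(V)+O(\zeta),\tag{13}$$

$$\tfrac2\gamma\,\mathbb E[(Pv)_p(Pv')_p]=\psi(\rho_{pp})+O(a),\tag{14}$$

$$\mathbb E(v_p-v_p')^2=\gamma(1-\psi(\rho_{pp}))+O(a).\tag{15}$$

*The coordinates of $v$ and $Pv$ have sub-Gaussian norm $O(1)$, and $\mathbb P(\sigma<1/2)\le e^{-c/\zeta}$.*

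*Proof.* The sub-Gaussian bounds follow from $|v_p|\le2|y_p|$. The quadratic form $\sigma^2$ has $w=\|V\|_F^2/N^2\le2\zeta$. This gives the tail bound, and also $\|\sigma^2-1\|_4^2=O(\zeta)$.

For all values of $\sigma,\sigma'$,

$$\frac1{\hat\sigma\hat\sigma'}=1-\frac{\sigma^2-1}2-\frac{\sigma'^2-1}2+O\big((\sigma^2-1)^2+(\sigma'^2-1)^2\big).$$

This is Taylor's formula near $(1,1)$, and it holds elsewhere because the left side is at most 4. Put $F=[y_p]_+[y'_q]_+$. After multiplying by $F$ and taking expectations, the remainder contributes $O(\zeta)$.

For the linear terms, let $\tilde y=\mathbb E[y\mid y_p,y'_q]$. Since $y-\tilde y$ is independent of $(y_p,y'_q)$,

$$\mathbb E[F(\sigma^2-1)]=\frac1N\sum_r\operatorname{Cov}(F,\tilde y_r^2)=O\Big(\frac1N\sum_r\mathbb E\tilde y_r^2\Big).$$

The covariance of $\tilde y$ has rank at most two and is dominated by $V$. So the right side is $O(\|V\|_{op}/N)=O(a)$. If $y'=y$, regularity gives $\mathbb E\tilde y_r^2\le4a^2$ for $r\notin\{p,q\}$, and the right side is $O(\zeta)$. The term with $\sigma'$ is treated in the same way.

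The arc-cosine formula [13] states that $2\mathbb EF=\sqrt{V_{pp}V'_{qq}}\,\kappa(\rho_{pq})$. Hence

$$2\mathbb E[v_pv'_q]=\sqrt{V_{pp}V'_{qq}}\,\kappa(\rho_{pq})+O(a),\tag{16}$$

and the error improves to $O(\zeta)$ when $y'=y$. Note that $\kappa(1)=1$, and that $\kappa(r)=1/\pi+r/2+O(r^2)$ on $[-1,1]$.

Take $y'=y$ and put $b_p=\sqrt{V_{pp}}$. Then

$$2\mathbb Evv^\top=\tfrac1\pi bb^\top+\tfrac12V+\big(\tfrac12-\tfrac1\pi\big)\operatorname{diag}V+O(\zeta).$$

Multiply by $P$ on both sides, which enlarges entrywise errors by a factor of at most 4. We have $Pb=O(a)$, $PVP=V$ and $P(\operatorname{diag}V)P=\operatorname{diag}V+O(1/N)$. This proves (13).

For general $y'$, let $D=\mathbb Eyy'^\top$. Then $D_{pq}=\rho_{pq}(1+O(a))$. The rows and columns of $D$ sum to zero. Also $\sum_qD_{pq}^2\le V_{pp}\|V'\|_{op}=O(Na)$, and likewise for columns. So each row average and each column average of $\kappa(\rho_{pq})$ is $1/\pi+O(a)$. Centering (16) now gives (14).

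Finally, (16) gives $\mathbb E(v_p-v_p')^2=1-\kappa(\rho_{pp})+O(a)$. This is (15), because $1-\kappa=\gamma(1-\psi)$. ∎

### D.2 Propagation through Depth

By enlarging $C_\alpha$, we may assume that $L\varepsilon$, $\ell\varepsilon^2$ and $\ell/N$ are below any constant depending only on $\alpha$. We discard $O(N^2\sum_tm_t)=O(e^{2\ell})$ events below. Each has probability at most $2e^{-C\ell}$, with $C$ a large absolute constant. So the total failure probability is at most $e^{-\ell}\le\delta/(4N)$.

Define

$$H_0=\frac1{m_0}\sum_iPx_0^{(i)}(Px_0^{(i)})^\top,\qquad H_t=\frac2{\gamma m_t}\sum_iPx_t^{(i)}(Px_t^{(i)})^\top\quad(t\ge1),$$

and put $h_t=\operatorname{tr}H_t/N$ and $V_t=\mathcal A_t(H_{t-1})/h_{t-1}$. Given $\mathcal F_{t-1}$, the vectors $Pg_t^{(i)}$ are a common multiple of independent vectors $y_i\sim\mathcal N(0,V_t)$. Bernstein's inequality gives $H_0=I+O(\varepsilon)$, and hence $V_1=I+O(\varepsilon)$.

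We claim that every $V_t$ is $a$-regular for $a=C_1\varepsilon$, where $C_1\ge1$ is an absolute constant chosen below. Until that choice, implied constants do not depend on $C_1$.

If $V_t$ is $a$-regular, form $v_i$ from $y_i$ as in Lemma 6. Let $\Xi_t$ be the matrix $\frac2{\gamma m_t}\sum_iPv_i(Pv_i)^\top$ minus its conditional mean. If $V_t$ is not $a$-regular, put $\Xi_t=0$. Let $\eta_t=\operatorname{tr}\Xi_t/N$, and define

$$U_1=0,\qquad U_{t+1}=\mathcal A_{t+1}\big(\mathcal L(U_t)+\Xi_t-\eta_tI\big).$$

The maps $\mathcal A_t$ and $\mathcal L$ are deterministic and do not increase $\|\cdot\|_{\max}$. So each entry of $U_t$ is a sum of martingale differences. The $s$-th difference is a fixed linear combination of entries of $\Xi_s$, whose coefficients have absolute sum at most 2. By Lemma 6 and Bernstein's inequality, we may assume that for all $t$,

$$\|\Xi_t\|_{\max}+\|U_t\|_{\max}+\Big|\sum_{s\le t}\eta_s\Big|\le C\varepsilon.$$

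Since $\zeta\ell$ is small, the tail bound in Lemma 6 also lets us assume that $v_i=x_t^{(i)}$ for all $i$ whenever $V_t$ is $a$-regular.

Suppose $V_1,\dots,V_t$ are $a$-regular and $t<L$. By (13),

$$H_t=\mathcal L(V_t)+\Xi_t+O(\zeta),\qquad h_t=1+\eta_t+O(\zeta).\tag{17}$$

Dividing, and using $\varepsilon^2\le a\varepsilon\le\zeta$, we obtain

$$V_{t+1}-I=\mathcal A_{t+1}\big(\mathcal L(V_t-I)+\Xi_t-\eta_tI\big)+O(\zeta).$$

The same holds at all earlier layers. Subtracting the recursion for $U_t$ and summing the errors gives

$$\|V_{t+1}-I\|_{\max}\le\|U_{t+1}\|_{\max}+\|V_1-I\|_{\max}+CL\zeta\le C_2(\varepsilon+L\zeta).$$

Here $C_2\geq1$ is an absolute constant, which we also take to satisfy $\|V_1-I\|_{\max}\le C_2\varepsilon$. Choose $C_1=3C_2$. Since $L\varepsilon$ is small, $L\zeta=C_1^2L\varepsilon^2+L/N\le2\varepsilon$. So $V_{t+1}$ is $a$-regular, and the claim follows by induction.

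### D.3 Proof of Eq. (2)

Write $\bar\sigma_t^2=\tilde S_tk_t^2\|Px_{t-1}\|^2/N$, where $\tilde S_t=\sum_i\|y_i\|^2/(m_tN)$. Then

$$\frac{m_LN}2\prod_t\bar\sigma_t^2=e^{2\Lambda}\gamma^{L-1}\prod_{t=0}^{L-1}h_t\prod_{t=1}^L\tilde S_t.$$

Lemma 2 gives $\sum\log\tilde S_t=O(\beta+\sqrt{\beta\ell})=O(\varepsilon)$. By (17),

$$\sum_{t=0}^{L-1}\log h_t=\log h_0+\sum_{t=1}^{L-1}\eta_t+O(L\zeta)=O(\varepsilon).$$

Therefore

$$\frac{m_LN}2\prod_t\bar\sigma_t^2=e^{2\Lambda}\gamma^{L-1}(1+O(\varepsilon)).\tag{18}$$

For standard BN, $\mathbb E_\theta\|x_L\|^2=m_LN/2$. By Bernstein's inequality, $\|x_0\|^2=m_0N(1+O(\varepsilon))$, so $\mathbb E_\theta\|\bar x_L\|^2=e^{2\Lambda}(1+O(\varepsilon))$. This proves (2).

### D.4 Proof of Eqs. (3) and (4)

By scale invariance, the second pass may use the standard Gaussian input $x_0'=r_0(x_0+\alpha z)$. Apply Section D.2 to both passes. Let $\rho_t(p)$ be the correlation, given $\mathcal F_{t-1}$, of their centered pre-activations at layer $t$ and position $p$. Explicitly,

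$$\rho_{t+1}(p)=\frac{\mathcal A_{t+1}(H_t^\times)_{pp}}{\sqrt{\mathcal A_{t+1}(H_t)_{pp}\,\mathcal A_{t+1}(H'_t)_{pp}}},$$

where $H_t^\times$ is defined like $H_t$, with one factor from each pass. The denominator is $1+O(\varepsilon)$. Bernstein's inequality and (14) give

$$\rho_1(p)=r_0+O(\varepsilon),\qquad \rho_{t+1}(p)=k_{t+1}^{-2}\sum_d\psi(\rho_t(p+d))+O(\varepsilon).$$

We have $\psi'(r)=(\pi-\arccos r)/(\pi-1)$. So $\psi$ is increasing and strictly convex. It fixes 0 and 1, and hence $r_t\downarrow0$. Also $\psi'\le1.5$ on $[-1,1]$, and $\psi'\le0.9$ on $[-1,1/4]$.

Let $e_t=\max_p|\rho_t(p)-r_{t-1}|$. We always have $e_{t+1}\le1.5e_t+C\varepsilon$. After a number of steps depending only on $\alpha$, we have $r_{t-1}\le1/8$. From then on, $e_{t+1}\le0.9e_t+C\varepsilon$ as long as $e_t\le1/8$. Since $\varepsilon$ is small, induction gives $e_t=O_\alpha(\varepsilon)$ for all $t\le L$.

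Bernstein's inequality and (15), applied to the last layer, now give

$$\frac{\|x_L-x_L'\|^2}{m_LN}=\gamma(1-r_L)+O_\alpha(\varepsilon).\tag{19}$$

This fails with probability at most $\delta/(4N)$ over the weights and inputs together. By Markov's inequality, outside a set of weights of probability $\delta/4$, it fails on a set of inputs of probability at most $1/N\le\varepsilon$. The left side of (19) never exceeds 2, and $1-r_L\ge1-r_0>0$. Therefore

$$\log\Delta=\tfrac12\log\big(m_LN\gamma(1-r_L)\big)+O_\alpha(\varepsilon).$$

Lemma 1 gives $\Phi=\Lambda+O(\varepsilon)$. Combining these two estimates with (18) proves (3). Combining them with (9) and (10) proves (4).

It remains to estimate $q_t=1-r_t$. Since $\arccos(1-q)\le\frac\pi2\sqrt q$ on $[0,1]$, the formula for $\psi'$ gives

$$\gamma^{-1}q_t\big(1-\tfrac12\sqrt{q_t}\big)\le q_{t+1}\le\gamma^{-1}q_t.$$

While $q_t\le1/4$, we have $q_{t+1}\ge1.1\,q_t$. So the sum of $\sqrt{q_t}$ over these steps is $O(1)$. It follows that $q_t\asymp\gamma^{-t}q_0$ up to and including the first step at which $q_t>1/4$. Afterwards $q_t\in[1/4,1]$ by monotonicity. Since $q_0\asymp\alpha^2$, we conclude that $q_L\asymp\min(\alpha^2\gamma^{-L},1)$. ∎
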